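# Reachable tubes of a footbridge under mesh refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the reachable tubes of spatially discretized models approach the reachable tube of a parametrically excited beam whose load is subject to a pointwise bound. This beam is the footbridge used as a benchmark by Serry and Reissig. For schemes with a dispersion error of order $p$, the displacement tubes converge in Hausdorff distance with order exactly $3p/(2p+4)$, and no asymptotically smaller inflation turns them into over-approximations. For the finite difference model of Serry and Reissig the order is $3/4$, while the tubes of the full state diverge like the square root of the number of nodes. We also give over-approximations whose number of convex pieces does not depend on the mesh.

## I. Introduction

Reachability algorithms operate on ordinary differential equations, whereas many plants are governed by partial differential equations. The usual remedy is to discretize in space first; see, e.g. [1]–[3]. In this paper, we ask what the reachable tubes of the discretized models say about the tube of the plant. Our plant is the hinged beam

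$$
\begin{aligned}
&q_{tt}+q_{yyyy}+2\zeta q_t=f(t)\,q+w(t,y), \qquad |w(t,y)|\le 1,\\
&q=q_{yy}=0 \ \text{ for } y\in\{0,\pi\},\qquad q=q_t=0\ \text{ for } t=0,
\end{aligned}\tag{1}
$$

on $[0,T]\times[0,\pi]$, where $T>0$, $\zeta\ge0$, and $f$ is Lipschitz continuous.

After rescaling, (1) includes the footbridge on which Serry and Reissig demonstrate their method [1, Sect. V]. They replace it by finite difference models on several meshes, over-approximate the tube of each model, and read off bounds on the displacement. For each fixed mesh, their over-approximations converge to the tube of the model. Whether these tubes converge to that of the bridge is not addressed in [1], although conclusions about the bridge depend on it.

The established way to close such a gap is to bound the distance between the exact and the approximate solution generated by the same data, and to inflate by that bound. This has been done for reduced order models [4], for linear parabolic equations [5], and recently for nonlinear reaction–diffusion systems [6]. For dispersive equations, the orders of convergence of individual rough solutions are well understood [7], [8], and our upper bound is an estimate of that kind.

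Such estimates cannot bound the distance between tubes from below. The model is free to imitate one load by another, and reachable sets may converge faster than trajectories [9]. For (1) the dominant error is a phase error in each mode, which a different load might well absorb. For loads bounded in mean square this does happen, and the order $3/4$ improves to $3/2$ (Section V-C). Results on uniform controllability of discretized beams, e.g. [10], do not settle the matter either, as they describe reachable sets only up to constant factors. We know of no earlier result on the exact order of convergence of reachable tubes under spatial discretization of a dispersive equation.

In Section IV-A we show that, under the pointwise bound in (1), the freedom to change the load does not improve the order. The obstruction is arithmetic. Support functions of the exact tube are $L^1$ norms of quadratic exponential sums. Their values have heavy tails, which were studied in [11]–[13]; the tail exponent $6$ appears in [13, Th. 1.4]. We show that numerical dispersion thins these tails, and we construct directions in which the support function detects this.

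In Section IV-B we show that velocities admit no pointwise bound, although the reachable sets of displacements move at bounded speed. In Section V we apply the results to the model of [1] and to two standard schemes.

## II. Preliminaries

### A. Notation

The norm of $L^p(0,\pi)$ is $\|\cdot\|_p$, the Euclidean norm of a sequence $a$ is $|a|$, and $[a;b]=[a,b]\cap\mathbb Z$. We write $e_k(y)=\sin ky$ and $\mathbf e(z)=\exp(2\pi\mathrm i z)$. The closed unit ball of $C[0,\pi]$ is $\mathbb B$.

For non-empty bounded $X,Y\subseteq C[0,\pi]$ and $m\in L^1(0,\pi)$, let

$$
\operatorname{ex}(X,Y)=\sup_{q\in X}\inf_{q'\in Y}\|q-q'\|_\infty,\qquad 
\sigma(X,m)=\sup_{q\in X}\int_0^\pi mq .
$$

Thus $\operatorname{ex}(X,Y)$ is the infimum of all $\varepsilon$ with $X\subseteq Y+\varepsilon\mathbb B$. The Hausdorff distance $d_H(X,Y)$ is the larger of $\operatorname{ex}(X,Y)$ and $\operatorname{ex}(Y,X)$. Moreover,

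$$
\sigma(X,m)-\sigma(Y,m)\le\|m\|_1\operatorname{ex}(X,\operatorname{conv}Y).\tag{2}
$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $T,\zeta,f$, on the data in the hypotheses of Section III, and on fixed cut-off functions. Additional dependence on a parameter $\lambda$ is indicated by $C_\lambda$. We write $A\asymp B$ if $cB\le A\le CB$.

### B. Solutions of the Beam Equation

For $\omega>0$, let $g_\omega(\cdot,s)$ solve $\ddot g+2\zeta\dot g+(\omega^2-f)g=0$ with $g(s)=0$ and $\dot g(s)=1$. Throughout, $0\le s\le t\le T$ and $\tau=t-s$.

**Lemma II.1.** *For $\omega,\omega'\ge c$ and $0\le\delta\le T-t$, the following holds.*

1. $|\omega g_\omega(t,s)-e^{-\zeta\tau}\sin\omega\tau|+|\partial_tg_\omega(t,s)-e^{-\zeta\tau}\cos\omega\tau|\le C/\omega$.
2. $|g_\omega(t,s)-g_{\omega'}(t,s)|\le C|\omega-\omega'|(1/\omega+1/\omega')$.
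3. $|g_\omega(t+\delta,s+\delta)-g_\omega(t,s)|\le C\delta/\omega^2$.

*Proof.* The function $u(t)=e^{\zeta\tau}g_\omega(t,s)$ satisfies

$$
\omega u(t)=\sin\omega\tau+\int_s^t\sin(\omega(t-t'))\,(f(t')+\zeta^2)\,u(t')\,dt'.
$$

Gronwall's lemma gives $|u|\le C/\omega$. Inserting this into the identity and its derivative proves 1).

The differences in 2) and 3) solve the equation of $g_\omega$ with zero initial data. The right hand sides are $(\omega'^2-\omega^2)g_{\omega'}(t,s)$ and $(f(t+\delta)-f(t))g_\omega(t+\delta,s+\delta)$, respectively. Variation of constants and $|g_\omega|\le C/\omega$ complete the proof. ∎

The solution of (1) generated by a measurable load $w$ is

$$
q(t,y)=\frac2\pi\int_0^t\!\!\int_0^\pi G(t,s,y,x)\,w(s,x)\,dx\,ds,\qquad 
G=\sum_{k\ge1}g_{k^2}(t,s)\,e_k(y)e_k(x).\tag{3}
$$

### C. Reachable Sets and Tubes

The *reachable set* $\mathcal Q(t)$ consists of all displacements $q(t,\cdot)$ generated by loads with $|w|\le1$. The *reachable tube* is $\mathcal Q=\bigcup_{t\in[0,T]}\mathcal Q(t)$. By (3),

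$$
\sigma(\mathcal Q,m)=\frac2\pi\sup_{t\in[0,T]}\int_0^t\Big\|\int_0^\pi m(y)G(t,s,y,\cdot)\,dy\Big\|_1ds.\tag{4}
$$

## III. Problem Statement

We consider reduced models in modal form,

$$
\ddot q_k+2\zeta\dot q_k+(\omega_k^2-f(t))\,q_k=\frac2\pi\int_0^\pi\psi_k(x)w(t,x)\,dx,\qquad q=\sum_{k=1}^nq_k\varphi_k,
$$

with zero initial state, where $\omega_k>0$, $\varphi_k\in C[0,\pi]$ and $\psi_k\in L^\infty(0,\pi)$. Each model is a linear time-varying system with a compact convex input set.

A family of models is indexed by a parameter $\kappa\to\infty$, which is the wave number at which the phase error becomes of order one. The data $n,\omega_k,\varphi_k,\psi_k$ depend on $\kappa$. We impose the following hypotheses for all sufficiently large $\kappa$.

**(H1)** $n/\kappa\to\infty$. Moreover, $\omega_k\ge ck^2$ and $\|\varphi_k\|_\infty\le C$ for all $k\le n$, and $\|\sum_ka_k\psi_k\|_2\le C|a|$ for all $a\in\mathbb R^n$.

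**(H2)** For each $\lambda\ge1$ and all $k\le\lambda\kappa$,

$$
|\omega_k-k^2|\le C_\lambda k^2/\kappa^2,\qquad\|\varphi_k-e_k\|_\infty+\|\psi_k-e_k\|_\infty\le C_\lambda k/\kappa^2 .
$$

Here the threshold for $\kappa$ may depend on $\lambda$.

**(H3)** There is a real polynomial $P$ of degree at least $3$ such that, for each $\lambda\ge1$,

$$
\max_{k\le\lambda\kappa}|\omega_k-k^2-P(k/\kappa)|\to0\quad\text{as }\kappa\to\infty .
$$

These hypotheses express stability, consistency, and the presence of numerical dispersion. They imply $P(0)=0$, and they are verified for specific schemes in Section V.

The reachable sets and the tube of a model are denoted $\mathcal Q_\kappa(t)$ and $\mathcal Q_\kappa$. Formulas (3) and (4) apply to them with $G$ replaced by

$$
G_\kappa=\sum_{k\le n}g_{\omega_k}(t,s)\,\varphi_k(y)\psi_k(x).
$$

**Problem III.1.** Determine the order, as $\kappa\to\infty$, of $d_H(\mathcal Q,\mathcal Q_\kappa)$ and of the least inflation that makes $\mathcal Q_\kappa$ an over-approximation of $\mathcal Q$.

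## IV. Main Results

### A. The Exact Order of Convergence

The following theorem solves Problem III.1. Its lower bound persists if the tube of the model is replaced by its convex hull.

**Theorem IV.1 (Reachable Tubes).** *Assume (H1)–(H3). Then, for all sufficiently large $\kappa$,*

$$
c\,\kappa^{-3/2}\le\operatorname{ex}(\mathcal Q,\operatorname{conv}\mathcal Q_\kappa)\le d_H(\mathcal Q,\mathcal Q_\kappa)\le C\kappa^{-3/2}.
$$

In terms of verification, for every sufficiently fine model there is a half-space that the bridge can enter and whose distance from the tube of the model is of order $\kappa^{-3/2}$.

**Corollary IV.2.** *Consider models indexed by a mesh size $h\to0$ that satisfy $n\ge c/h$ and the three bounds in (H1). Suppose that for some integer $p\ge2$, some $A\ne0$, and all $k\le n$ with $kh\le1$,*

$$
\omega_k=k^2\big(1+A(kh)^p+O((kh)^{p+1})\big),\qquad\|\varphi_k-e_k\|_\infty+\|\psi_k-e_k\|_\infty=O((kh)^{p/2}).
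$$

*Then both quantities in Problem III.1 are $\asymp h^{3p/(2p+4)}$.*

*Proof.* Let $\kappa=h^{-p/(p+2)}$. Then $(kh)^p=\kappa^{-2}(k/\kappa)^p$, so (H1)–(H3) hold with $P(u)=Au^{p+2}$. ∎

We prove the theorem with the help of three lemmas. For a kernel $H$, let $|||H|||=\sup_{t,s,y}\|H(t,s,y,\cdot)\|_2$.

**Lemma IV.3.** *For $\lambda\ge1$, let $G_\kappa^\lambda=\sum_{k\le\lambda\kappa}g_{\omega_k}(t,s)e_k(y)e_k(x)$. Then, for large $\kappa$,*

$$
|||G_\kappa-G_\kappa^\lambda|||\le C(\lambda\kappa)^{-3/2}+C_\lambda\kappa^{-2}\log\kappa .
$$

*Proof.* Lemma II.1 and (H1) give $|g_{\omega_k}|\le Ck^{-2}$. By (H1), the terms with $k>\lambda\kappa$ contribute at most $C(\sum_{k>\lambda\kappa}k^{-4})^{1/2}$. By (H2), the others contribute at most $C_\lambda\sum_{k\le\lambda\kappa}k^{-2}\cdot k/\kappa^2$. ∎

Fix a real, odd, smooth function $F\neq0$ with support in $\{1<|u|<3/2\}$. For real $K\ge2$ and $\lambda\ge0$, define

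$$
\Omega_k=k^2+P(\lambda|k|/K),\qquad S_\lambda(\tau,x)=K^{-1/2}\sum_{k\in\mathbb Z}F(k/K)\,e^{\mathrm i(kx+\Omega_k\tau)},
$$

$$
\Theta_\lambda=-\tfrac12\operatorname{Re}S_\lambda=K^{-1/2}\sum_{k\ge1}F(k/K)\sin(kx)\sin(\Omega_k\tau).
$$

The function $\Theta_0$ will describe the bridge, and $\Theta_\lambda$ with $K=\lambda\kappa$ will describe the model. Note that $\|\Theta_\lambda(\tau,\cdot)\|_2\le C$ and $|\Theta_\lambda|\le C\sqrt K$. Let $\nu$ be the measure $e^{-\zeta\tau}d\tau\,dx$ on $[0,T]\times[0,\pi]$.

**Lemma IV.4 (Moments).** *For fixed $\lambda$ and $j\in\{2,4\}$, we have $\int(\Theta_0^j-\Theta_\lambda^j)\,d\nu\to0$ as $K\to\infty$.*

*Proof.* As $\Theta_\lambda^j$ is even in $x$, we may integrate over $x\in[-\pi,\pi]$. Expand $(S_\lambda+\overline{S_\lambda})^j$ as a sum over indices $k_1,\dots,k_j$ and signs $\epsilon_1,\dots,\epsilon_j$. Only the $O(K^{j-1})$ terms with $\sum\epsilon_lk_l=0$ survive integration in $x$. Since $|\Omega_k-k^2|\le C_\lambda$, integration in $\tau$ bounds each of them by

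$$
C_\lambda K^{-j/2}\Big(1+\Big|\sum_l\epsilon_lk_l^2\Big|\Big)^{-1}.
$$

If $\sum\epsilon_l\ne0$, the support of $F$ forces $|\sum\epsilon_lk_l^2|\ge3K^2/4$. These terms total at most $C_\lambda/K$.

If the indices with sign $+$ are a permutation of those with sign $-$, the term does not depend on $\lambda$.

In the remaining case $j=4$ and, after relabeling, $k_1+k_2=k_3+k_4$ and

$$
k_1^2+k_2^2-k_3^2-k_4^2=2(k_1-k_3)(k_1-k_4)\ne0 .
$$

Summing over $k_1$ and the two non-zero differences gives at most $C_\lambda K^{-1}\log^2K$. ∎

**Lemma IV.5 (Tails).** *There are $R_0,\lambda_0\ge1$ such that the following holds.*

1. *For each $R\ge R_0$, $\ \liminf_{K\to\infty}\nu\{|\Theta_0|>R\}\ge cR^{-6}$.*
2. *For $\lambda\ge\lambda_0$, $R\ge C_\lambda$ and $K\ge2$,*
$$
\nu\{|\Theta_\lambda|>R\}\le C\lambda^{-1}R^{-6}+C_\lambda R^{-4}K^{-1}\log K .
$$

*Proof.* Write $\tau=2\pi(a/r+\beta/K^2)$ with coprime integers $a$ and $r\ge1$, and let $M=K/r$. We expand the $r$-periodic sequence $\mathbf e(ak^2/r)$ in its finite Fourier series and apply Poisson summation. This gives

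$$
S_\lambda(\tau,x)=M^{1/2}\sum_{l\in\mathbb Z}\mathfrak g_l\,I(\alpha_l,\beta),\qquad\alpha_l=\frac{Kx}{2\pi}-lM,\tag{5}
$$

where

$$
I(\alpha,\beta)=\int F(u)\,e^{\mathrm i\tau P(\lambda|u|)}\,\mathbf e(\alpha u+\beta u^2)\,du,\qquad\mathfrak g_l=r^{-1/2}\sum_{b=1}^r\mathbf e\Big(\frac{ab^2+lb}r\Big).
$$

By Lemma A.1, $|\mathfrak g_l|\le\sqrt2$, and $|\mathfrak g_l|=1$ if $r$ is odd.

To prove 1), let $\lambda=0$. For real $\vartheta$,

$$
\operatorname{Re}\big(e^{\mathrm i\vartheta}I(\alpha,1)\big)=-2\int_0^\infty F(u)\sin(2\pi u^2+\vartheta)\sin(2\pi\alpha u)\,du .
$$

This is the sine transform of a non-zero compactly supported function, so it does not vanish identically for $\alpha\in[0,1]$. By compactness in $\vartheta$ and Lipschitz continuity of $I$, there is $c_1>0$ such that, for every $\vartheta$, we have $|\operatorname{Re}(e^{\mathrm i\vartheta}I)|\ge c_1$ on a subset of $[0,1]^2$ of area at least $c_1$.

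Let $M_R=(4R/c_1)^2$ and consider the rectangles

$$
\big\{2\pi(a/r+\beta/K^2,\ l/r+\alpha/K):\ \alpha,\beta\in[0,1]\big\},
$$

where $r\le K/M_R$ is odd, $1\le a\le rT/(4\pi)$, $\gcd(a,r)=1$, and $0\le l\le r/4$. If $M_R\ge2$ and $K$ is large, they are pairwise disjoint and lie in $[0,T]\times[0,\pi]$. Coprime pairs $(a,r)$ with odd $r$ have positive density in any sector. Hence there are at least $c(K/M_R)^3$ rectangles for large $K$.

For $|\beta|\le1$ we have $|I(\alpha,\beta)|\le C\alpha^{-2}$. So on a rectangle with index $l$, the other terms of the series in (5) sum to $O(M^{-2})$. If $R_0$ is large enough, it follows that

$$
|\Theta_0|\ge\tfrac12M^{1/2}(c_1-CM^{-2})>R
$$

on a part of each rectangle of area at least $cK^{-3}$. The total measure is at least $cM_R^{-3}$, which proves 1).

To prove 2), let $\gamma=\lambda^{\deg P}$ and $\Gamma=1+\gamma\tau$. If $\lambda_0$ is large enough, then on the support of $F$,

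$$
|\partial_u^3P(\lambda|u|)|\ge c\gamma,\qquad|\partial_u^2P(\lambda|u|)|\le C\gamma .
$$

Van der Corput's lemma (Lemma A.1) gives, with constants independent of $\lambda$ and $\alpha$,

$$
|I|\le C\Gamma^{-1/3},\qquad\text{and}\qquad|I|\le C|\beta|^{-1/2}\ \text{ if }|\beta|\ge C\Gamma.\tag{6}
$$

By Dirichlet's approximation theorem, we can choose $a/r$ for each $\tau$ such that $M\ge1$ and $|\beta|\le M$. For $|\alpha|\ge6M$, two integrations by parts give $|I|\le C_\lambda\alpha^{-2}$. At most $12$ of the numbers $\alpha_l$ satisfy $|\alpha_l|<6M$. Hence (5) implies

$$
|S_\lambda(\tau,x)|\le CM^{1/2}\sup_\alpha|I(\alpha,\beta)|+C_\lambda .
$$

Call $\tau$ *exceptional* if $|\Theta_\lambda(\tau,x)|>R$ for some $x$. If $R\ge C_\lambda$, this requires $M^{1/2}\sup_\alpha|I|\ge cR$. By (6),

$$
r\le CKR^{-2}\Gamma^{-2/3}\qquad\text{and}\qquad|\beta|\le C\Big(\Gamma+\frac K{rR^2}\Big).
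$$

Partition $[0,T]$ into at most $C_\lambda$ intervals $J$ on each of which $\Gamma_J\le\Gamma\le2\Gamma_J$ for some $\Gamma_J\ge1$. For given $r$, at most $C(r|J|+1)$ numerators occur for $\tau\in J$. The exceptional times in $J$ therefore have measure at most

$$
\frac C{K^2}\sum_{r\le CKR^{-2}\Gamma_J^{-2/3}}(r|J|+1)\Big(\Gamma_J+\frac K{rR^2}\Big)\le\frac{C|J|}{\Gamma_J^{1/3}R^{4}}+\frac{C_\lambda\log K}{KR^2}.
$$

Moreover, $\sum_J|J|\Gamma_J^{-1/3}\le C\int_0^T(\gamma\tau)^{-1/3}d\tau\le C/\lambda$, because $\deg P\ge3$. For each exceptional $\tau$, Chebyshev's inequality bounds the measure of $\{x:|\Theta_\lambda(\tau,x)|>R\}$ by $CR^{-2}$. This proves 2). ∎

Support functions involve only $L^1$ norms, which need not reveal a difference in the tails. In the following proof, we add Gaussian noise through lower modes, on which the model is accurate. Averaging over the noise replaces the absolute value by a smooth function. Its quadratic and quartic terms cancel by Lemma IV.4, and the remainder detects the tails.

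*Proof of Theorem IV.1.* By Lemma II.1 and (H2), $|g_{\omega_k}-g_{k^2}|\le C\kappa^{-2}$ for $k\le\kappa$. Parseval's identity gives $|||G-G_\kappa^1|||\le C\kappa^{-3/2}$, and Lemma IV.3 then gives $|||G-G_\kappa|||\le C\kappa^{-3/2}$. Applying the same load to the bridge and to the model proves the upper bound. The middle inequality is immediate. We prove the lower bound in three steps.

*Step 1: Choice of parameters.* Let $\xi$ be a standard normal variable. The function $z\mapsto\mathbb E|z+\xi|$ is even, equals $\sqrt{2/\pi}$ at $0$, and has second derivative $\sqrt{2/\pi}\,e^{-z^2/2}$. Thus

$$
\mathbb E|z+\xi|=\sqrt{2/\pi}\,\Big(1+\frac{z^2}2-\frac{z^4}{24}+\Psi(z)\Big),\tag{7}
$$

where $\Psi$ is even, $\Psi(0)=0$, and $\Psi''(z)=e^{-z^2/2}-1+z^2/2$. In particular, $\Psi'(z)\asymp\min\{z^5,z^3\}$ for $z\ge0$.

For $\Lambda\ge R_0$ we have

$$
\int\Psi(\Theta_\lambda/\Lambda)\,d\nu=\int_0^\infty\Lambda^{-1}\Psi'(R/\Lambda)\,\nu\{|\Theta_\lambda|>R\}\,dR .
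$$

Fatou's lemma on $[R_0,\Lambda]$ and part 1) of Lemma IV.5 yield

$$
\liminf_{K\to\infty}\int\Psi(\Theta_0/\Lambda)\,d\nu\ge c_2\Lambda^{-6}\log(\Lambda/R_0).
$$

For $\lambda\ge\lambda_0$ and $\Lambda\ge C_\lambda$, we split the integral at $C_\lambda$ and at $\Lambda$ and use part 2). The second term in that estimate contributes $O(K^{-1}\log^2K)$, since only $R\le C\sqrt K$ matters. Hence

$$
\limsup_{K\to\infty}\int\Psi(\Theta_\lambda/\Lambda)\,d\nu\le\Lambda^{-6}\big(C_\lambda+C_2\lambda^{-1}\log\Lambda\big).
$$

The constants $c_2$ and $C_2$ depend on neither $\lambda$ nor $\Lambda$. We first fix $\lambda\ge\lambda_0$ with $C_2/\lambda\le c_2/2$. We then fix $\Lambda$ so large that the lower bound exceeds the upper bound. By (7) and Lemma IV.4, the numbers

$$
\Delta_K=\int\big(\mathbb E|\Theta_0+\Lambda\xi|-\mathbb E|\Theta_\lambda+\Lambda\xi|\big)\,d\nu
$$

satisfy $\liminf_{K\to\infty}\Delta_K>0$. From now on $K=\lambda\kappa$, and constants may depend on $\lambda$ and $\Lambda$.

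*Step 2: A random direction.* Let $\mathcal J=[\sqrt K;2\sqrt K]$, and let $\xi_k$ be independent standard normal variables. Define

$$
a_k=K^{-1/2}F(k/K)+2\Lambda|\mathcal J|^{-1/2}\xi_k\mathbf 1_{\mathcal J}(k),\qquad m=\frac2\pi K^{-3/2}\sum_{k\ge1}k^2a_ke_k .
$$

The deterministic part of $m$ equals $(\pi\mathrm i)^{-1}\sum_{k\in\mathbb Z}F_2(k/K)e^{\mathrm iky}$, where $F_2(u)=u^2F(u)$. By Poisson summation, its $L^1$ norm is at most $C\|\widehat{F_2}\|_{L^1(\mathbb R)}$. The random part has $L^2$ norm at most $CK^{-1/2}|a|$. Therefore

$$
\|m\|_1\le C(1+|a|),\qquad\mathbb E|a|\le C.\tag{8}
$$

Define

$$
Y(\tau,x)=2|\mathcal J|^{-1/2}\sum_{k\in\mathcal J}\xi_k\sin(kx)\sin(k^2\tau).
$$

In the next two displays, errors are measured in $L^2$ with respect to $x$, and the factors $o(1)$ are uniform in $t$, $s$ and $(\xi_k)$. Since $a_k=0$ for $k<\sqrt K$, Lemma II.1 gives

$$
K^{3/2}\!\int mG\,dy=\sum_ka_kk^2g_{k^2}e_k=e^{-\zeta\tau}(\Theta_0+\Lambda Y)+o(1)|a| .
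$$

For every $\lambda'\ge2\lambda$ and large $\kappa$, we have $K^{3/2}\int mG_\kappa^{\lambda'}dy=\sum_ka_kk^2g_{\omega_k}e_k$, which does not depend on $\lambda'$. We apply Lemma IV.3, letting first $\kappa\to\infty$ and then $\lambda'\to\infty$. This shows that $G_\kappa^{\lambda'}$ may be replaced by $G_\kappa$ at the cost of $o(1)\|m\|_1$.

By Lemma II.1, (H2) and (H3), $k^2g_{\omega_k}=e^{-\zeta\tau}\sin(\Omega_k\tau)+o(1)$ uniformly on the support of $a$. On $\mathcal J$ we also have $\Omega_k=k^2+o(1)$, because $P(0)=0$. Hence

$$
K^{3/2}\!\int mG_\kappa\,dy=e^{-\zeta\tau}(\Theta_\lambda+\Lambda Y)+o(1)(1+|a|).
$$

Both main terms depend on $(t,s)$ only through $\tau$. Their contributions to (4) are thus non-decreasing in $t$, and

$$
\sigma(\mathcal Q,m)-\sigma(\mathcal Q_\kappa,m)=\frac{2}{\pi K^{3/2}}\Big(\int\big(|\Theta_0+\Lambda Y|-|\Theta_\lambda+\Lambda Y|\big)d\nu+o(1)(1+|a|)\Big).\tag{9}
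$$

*Step 3: Averaging.* For fixed $(\tau,x)$, the variable $Y$ is centered normal. Its variance $v$ satisfies

$$
1-v=|\mathcal J|^{-1}\sum_{k\in\mathcal J}\cos(2k^2\tau)+|\mathcal J|^{-1}\sum_{k\in\mathcal J}(1-\cos(2k^2\tau))\cos(2kx).
$$

By orthogonality over periods in $\tau$ and in $x$, respectively, both terms are $O(|\mathcal J|^{-1/2})$ in $L^2(\nu)$. For every real $z$,

$$
\big|\,\mathbb E|z+\Lambda Y|-\mathbb E|z+\Lambda\xi|\,\big|\le\Lambda|\sqrt v-1|\le\Lambda|v-1| .
$$

So the expectation of (9) equals $\frac2\pi K^{-3/2}(\Delta_K+o(1))$, which is at least $c\kappa^{-3/2}$ for large $\kappa$. By (2) and (8), the same expectation is at most $C\operatorname{ex}(\mathcal Q,\operatorname{conv}\mathcal Q_\kappa)$. ∎

### B. Velocities and Over-approximation

The restriction to displacements in Theorem IV.1 is necessary. The following application of Zygmund's $L^4$ argument [14] shows that neither the velocity nor the bending moment of the bridge admits a pointwise bound. That argument is a familiar tool in control theory; see, e.g. [15].

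**Proposition IV.6 (Reachable States).** *For each $t\in(0,T]$, the states $(q(t,\cdot),q_t(t,\cdot))$ generated by loads with $|w|\le1$ form a bounded neighborhood of $0$ in $(H^2\cap H_0^1)\times L^2$.*

*Proof.* Let $q_k$ be the sine coefficients of $q$, and use the coordinates $(k^2q_k,\dot q_k)_k\in\ell^2\times\ell^2$. By Lemma II.1, the state is a bounded linear function of $w\in L^2$. The admissible loads form a weakly compact convex set, so the set of states is closed, bounded and convex.

Its support function at a finitely supported unit vector $(a,b)$ is $\frac2\pi\|V\|_{L^1}$, where

$$
V(s,x)=\sum_k\big(a_kk^2g_{k^2}(t,s)+b_k\partial_tg_{k^2}(t,s)\big)e_k(x)
$$

on $[0,t]\times[0,\pi]$. It suffices to bound $\|V\|_{L^1}$ from below, with constants that may depend on $t$.

By Lemma II.1, $V=e^{-\zeta\tau}\sum_k(a_k\sin k^2\tau+b_k\cos k^2\tau)e_k+O(1)$ pointwise. Since $k+l$ and $k^2+l^2$ determine $\{k,l\}$, we have $\|\sum c_ke^{\mathrm i(kx+k^2\tau)}\|_{L^4}\le C|c|$. Hence $\|V\|_{L^4}\le C$.

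The functions $k^2g_{k^2}(t,\cdot)$ and $\partial_tg_{k^2}(t,\cdot)$ are linearly independent, as their behavior near $s=t$ shows. Their Gram matrix in $L^2(0,t)$ tends to a positive multiple of the identity as $k\to\infty$. Thus $\|V\|_{L^2}\ge c$. The claim follows from Hölder's inequality in the form

$$
\|V\|_{L^2}^3\le\|V\|_{L^1}\|V\|_{L^4}^2.\tag{10}
$$

∎

Nevertheless, the reachable sets of displacements are Lipschitz continuous in time. Let $\mathcal Q^{(n)}(t)$ denote the reachable sets of the modal truncation, in which $\omega_k=k^2$ and $\varphi_k=\psi_k=e_k$ for $k\le n$.

**Proposition IV.7 (Over-approximation).** *We have $d_H(\mathcal Q(t),\mathcal Q(t'))\le C|t-t'|$. The same holds, uniformly in $\kappa$, for models satisfying (H1). Moreover, there is $C_*$ such that for all positive integers $L$ and $n$, the union of $L$ convex sets*

$$
\bigcup_{i=1}^L\Big(\mathcal Q^{(n)}(iT/L)+C_*(L^{-1}+n^{-3/2})\,\mathbb B\Big)
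$$

*contains $\mathcal Q$ and has Hausdorff distance at most $2C_*(L^{-1}+n^{-3/2})$ from it.*

*Proof.* Pair a load $w$ on $[0,t+\delta]$ with the load $w(\cdot+\delta,\cdot)$ on $[0,t]$. Every admissible load on $[0,t]$ arises in this way. The final displacements differ by at most

$$
C\delta\sum_k\sup|g_{k^2}|+C\sum_k\sup_s|g_{k^2}(t+\delta,s+\delta)-g_{k^2}(t,s)|\le C\delta,
$$

by Lemma II.1. The same estimate applies under (H1). Finally, $d_H(\mathcal Q(t),\mathcal Q^{(n)}(t))\le Cn^{-3/2}$ by Parseval's identity, and the last claim follows. ∎

Thus $O(1/\varepsilon)$ convex pieces suffice for accuracy $\varepsilon$, however stiff the model is. The modal truncation has no numerical dispersion, so it escapes (H3).

## V. Examples

In this section $h=\pi/N$, and $J_j=[(j-\frac12)h,(j+\frac12)h]$. Nodal values are identified with their piecewise linear interpolants. Nodal loads are the averages $v_j=h^{-1}\int_{J_j}w$, which range over the whole box $|v_j|\le1$.

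### A. The Finite Difference Model of Serry and Reissig

Let $(Dz)_j=2z_j-z_{j-1}-z_{j+1}$. The model in [1, Sect. V-B] uses the centered fourth difference in the interior and one-sided second differences in the boundary conditions. With $N$ in place of their $N_d$, it reads

$$
\begin{aligned}
&\ddot z_j+2\zeta\dot z_j+h^{-4}(D^2z)_j=f(t)z_j+v_j,\qquad j\in[2;N-2],\\
&z_0=z_N=(Dz)_1=(Dz)_{N-1}=0 .
\end{aligned}\tag{11}
$$

Its stiffness matrix is not symmetric, and its modes have boundary layers; see Lemma A.3. Let $\mathcal Q_N$ be its displacement tube. Let $\mathcal R_N\subseteq\mathbb R^{2(N-3)}$ be the reachable tube of the state $(z,\dot z)$, which is the set over-approximated in [1].

**Theorem V.1 (Footbridge).** *For all sufficiently large $N$,*

$$
\operatorname{ex}(\mathcal Q,\mathcal Q_N)\asymp d_H(\mathcal Q,\mathcal Q_N)\asymp N^{-3/4},\qquad\sup_{X\in\mathcal R_N}\|X\|_\infty\asymp N^{1/2}.
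$$

Accuracy $\varepsilon$ therefore requires a state space dimension of order $\varepsilon^{-4/3}$, whereas $\varepsilon^{-2/3}$ suffices in Proposition IV.7. The order $3/4$ is unchanged if distances are measured only at the nodes. Indeed, $\mathcal Q$ is bounded in $H^2$, so interpolation errors are $O(h^{3/2})$.

*Proof.* We use the notation of Lemma A.3. The first claim follows from part 3) of that lemma and Theorem IV.1. By (H1) and Lemma II.1, displacements are bounded and $|||\partial_tG_\kappa|||\le C\sqrt N$. This proves the upper bound in the second claim.

For the lower bound, fix a smooth, even, real function $B(\theta)=\sum_{l\in\mathbb Z}b_le^{\mathrm il\theta}$ that equals $1$ on $[0.6,0.9]$ and vanishes on $[0,\pi]\setminus[1/2,1]$. Let $j_0=\lfloor N/2\rfloor$ and

$$
\tilde a_k=\sum_{|l|\le N/4}b_lz^k_{j_0+l},\qquad a_k=B(\theta_k)\sin(\theta_kj_0-\chi_k).
$$

The decay of $b_l$ and of the boundary layers gives $|\tilde a_k-a_k|\le C(e^{-ck}+N^{-2})$. The number $\theta_kj_0-\chi_k$ equals $k\pi/2$ or $k\pi/2-\theta_k/2$. Considering odd $k$ shows that $|a|^2\asymp N$.

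By (13), the largest attainable value of $\sum_{|l|\le N/4}b_l\dot z_{j_0+l}(T)$ is

$$
\int_0^T\sum_{j=2}^{N-2}\Big|\sum_k\tilde a_k\,\partial_tg_{\omega_k}(T,s)\,\eta_j^k/\rho_k\Big|\,ds.\tag{12}
$$

For $j\in[N/4;3N/4]$, Lemmas II.1 and A.3 show that the inner sum equals $\frac2N(e^{-\zeta\tau}V(\tau,j)+O(1))$, where $\tau=T-s$ and

$$
V(\tau,j)=\sum_ka_k\cos(\omega_k\tau)\sin(\theta_kj-\chi_k).
$$

Equip $[0,T]\times[N/4;3N/4]$ with Lebesgue measure times $N^{-1}$ times counting measure. Then (12) is at least $c\|V\|_{L^1}-C$.

On the support of $a$ we have $\omega_k\ge cN^2$ and $|\omega_k-\omega_l|\ge cN|k-l|$. Hence

$$
\int_0^TV^2d\tau=\frac T2\sum_ka_k^2\sin^2(\theta_kj-\chi_k)+O(\log N).
$$

Summing over $j$ gives $\|V\|_{L^2}^2\ge cN$.

Next, $V$ is a linear combination of the sums $V_\pm=\sum_ka_ke^{\mathrm i(\theta_kj-\chi_k\pm\omega_k\tau)}$ and their conjugates. The frequencies of $V_\pm^2$ are $(\theta_k+\theta_l,\pm(\omega_k+\omega_l))$. If $\theta_k+\theta_l$ is confined to an interval of length $1/N$, then $k+l$ takes $O(1)$ values, because $|N\theta_k-k\pi|\le2\pi$. For fixed $k+l$ and $k\ge l$, the numbers $\omega_k+\omega_l$ are at least $1$ apart, by part 4) of Lemma A.3. Lemma A.2 therefore gives $\|V\|_{L^4}^4\le C|a|^4\le CN^2$.

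By (10), $\|V\|_{L^1}\ge c\sqrt N$. Since $\sum_l|b_l|<\infty$, some nodal velocity reaches $c\sqrt N$. ∎

### B. Two Standard Schemes

*Centered boundary conditions.* Impose the equation in (11) for $j\in[1;N-1]$, with $z_0=z_N=(Dz)_0=(Dz)_N=0$. Then $n=N-1$ and $\omega_k=4h^{-2}\sin^2(kh/2)$. The function $\varphi_k$ interpolates $e_k$, and the functions $\psi_k=\sum_je_k(jh)\mathbf 1_{J_j}$ are orthogonal with $\|\psi_k\|_2^2=\pi/2$. Corollary IV.2 applies with $p=2$ and $A=-1/12$. The order is again exactly $3/4$, so it is not caused by the first order boundary conditions in (11).

*Cubic splines.* Apply the Galerkin method with cubic $C^2$ splines that vanish, together with their second derivatives, at both ends. The functions

$$
\varphi_k(y)=\sum_{l\in k+2N\mathbb Z}(k/l)^4\sin ly,\qquad k\in[1;N-1],
$$

form a basis of this space. They are orthogonal, and so are their second derivatives. Hence $\psi_k=\varphi_k/\sum_l(k/l)^8$ and

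$$
\omega_k^2=k^4\,\frac{\sum_l(k/l)^4}{\sum_l(k/l)^8}=k^4\Big(1+\frac{(kh)^4}{720}+O((kh)^6)\Big).
$$

Also $\omega_k\ge k^2$, and both $\varphi_k$ and $\psi_k$ equal $e_k+O((kh)^4)$ uniformly. Corollary IV.2 applies with $p=4$. The tubes of this fourth order scheme converge with order exactly $1$.

### C. Comparison: Loads Bounded in Mean Square

The lower bound in Theorem IV.1 depends on the shape of the set of loads. To see this, take the first scheme of Section V-B with $\zeta=0$ and $f=0$. Replace $|w|\le1$ by $\int_0^T\|w(t,\cdot)\|_2^2\,dt\le\pi/2$.

The reachable sets then increase with time. By orthogonality, the two tubes are the ellipsoids

$$
\Big\{\sum_{k\ge1}b_k\,\ell(k^2)\,e_k:\ |b|\le1\Big\},\qquad\Big\{\sum_{k<N}b_k\,\ell(\omega_k)\,\varphi_k:\ |b|\le1\Big\},
$$

where $\ell(\omega)=\omega^{-1}\big(T/2-\sin(2\omega T)/(4\omega)\big)^{1/2}$.

We have $|\ell'(\omega)|\le C\omega^{-2}$ for $\omega\ge c$, as well as $|\omega_k-k^2|\le Ck^4h^2$ and $\|\varphi_k-e_k\|_\infty\le Ck^2h^2$. Thus $\|\ell(k^2)e_k-\ell(\omega_k)\varphi_k\|_\infty\le Ch^2$ for $k<N$. By the Cauchy–Schwarz inequality, the Hausdorff distance is at most

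$$
C\Big(Nh^4+\sum_{k\ge N}k^{-4}\Big)^{1/2}\le Ch^{3/2}.
$$

So the same scheme converges with order at least $3/2$ for an ellipsoid of loads, and with order exactly $3/4$ for a box.

## VI. Conclusion

We have determined the order by which the reachable tubes of reduced footbridge models must be inflated to contain the tube of the bridge. It is $3/4$ for the model of [1] and $3p/(2p+4)$ for schemes with dispersion error of order $p$. No inflation in the maximum norm suffices for velocities.

The results are asymptotic, and we have not made the constants explicit. The lower bound concerns the whole tube and uses directions that depend on the mesh. For a single quantity such as the maximum displacement, we have proved only the upper bound on the error. The proof also uses that the frequencies of (1) are exact squares, so beams with variable coefficients would need further arguments.

## Appendix

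**Lemma A.1 (Classical Estimates).**

1. *If $\gcd(a,r)=1$ and $l\in\mathbb Z$, then $|\sum_{b=1}^r\mathbf e((ab^2+lb)/r)|^2$ is at most $2r$, and it equals $r$ if $r$ is odd.*
2. *Let $j\in\{2,3\}$, and let $\Phi$ be real and smooth with $|\Phi^{(j)}|\ge\mu>0$ on a compact interval $J$. Then, for $F\in C^1(J)$ and an absolute constant $C$,*
$$
\Big|\int_JFe^{\mathrm i\Phi}\Big|\le C\mu^{-1/j}\Big(\sup_J|F|+\int_J|F'|\Big).
$$

*Proof.* The square in 1) equals $r\sum\mathbf e((ad^2+ld)/r)$, summed over the residues $d$ modulo $r$ with $r\mid2d$. For 2), see [16, Ch. VIII, §1.2]. ∎

The next result is a standard form of the large sieve inequality.

**Lemma A.2 (Separated Frequencies).** *Let $(\theta_i,\omega_i)$ be a finite family in $[0,\pi]\times\mathbb R$ with at most $L$ members in any axis-parallel rectangle with sides $1/N$ and $1$. Then*

$$
\frac1N\sum_{j=0}^N\int_0^T\Big|\sum_ic_ie^{\mathrm i(\theta_ij+\omega_i\tau)}\Big|^2d\tau\le CL\sum_i|c_i|^2 .
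$$

*Proof.* Insert the weight $\operatorname{sinc}^2(j/N)\operatorname{sinc}^2(\tau/T)$, where $\operatorname{sinc}z=(\sin z)/z$. It is bounded below on the given range. Extend to $\mathbb Z\times\mathbb R$ and expand the square. On $[-\pi,\pi]\times\mathbb R$, the Fourier transform of the weight is $O(N)$, and it vanishes unless $|\theta|\le2/N$ and $|\omega|\le2/T$. So each index interacts with at most $CL$ indices, and $2|c_ic_{i'}|\le|c_i|^2+|c_{i'}|^2$ completes the proof. ∎

**Lemma A.3 (Modes of the Model (11)).** *For large $N$ and $k\in[1;N-3]$ there are vectors*

$$
z_j^k=\sin(\theta_kj-\chi_k)+E_j^k\sin\chi_k,\qquad\eta_j^k=\sin(\theta_kj-\chi_k)-E_j^k\sin\chi_k,\qquad j\in[0;N],
$$

*with the following properties, where $\omega_k=(2-2\cos\theta_k)/h^2$.*

1. *We have $N\theta_k-2\chi_k=k\pi$, $\ \theta_k/2<\chi_k<\theta_k<\pi$, and $|E_j^k|\le C\exp(-c\theta_k\min\{j,N-j\})$.*
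2. *There are numbers $\rho_k=N/2+O(1)$ such that the solution of (11) is*
$$
z(t)=\sum_k\frac{z^k}{\rho_k}\int_0^tg_{\omega_k}(t,s)\sum_{j=2}^{N-2}\eta_j^kv_j(s)\,ds.\tag{13}
$$
3. *(H1)–(H3) hold with $\kappa=h^{-1/2}$ and $P(u)=2u^2/\pi-u^4/12$.*
4. *If $\theta_k\in[1/2,1]$, then $\omega_{k+1}-\omega_k\ge cN$ and $\omega_{k+1}-2\omega_k+\omega_{k-1}\ge1$.*

*Proof.* Fix $k$ and let $\epsilon=(-1)^{k+1}$. For $\theta\in(0,\pi]$, define $\mu\asymp\theta$ by $\sinh(\mu/2)=\sin(\theta/2)$, and let

$$
E_j=\frac{e^{-\mu j}+\epsilon e^{-\mu(N-j)}}{1+\epsilon e^{-\mu N}},\qquad\chi=\arg(E_1+e^{\mathrm i\theta}).
$$

Since $0<E_1<1$, we have $\theta/2<\chi<\theta$ for $\theta<\pi$, and $\chi=\pi$ for $\theta=\pi$. The continuous function $N\theta-2\chi$ thus runs from $0$ to $(N-2)\pi$, and it equals $k\pi$ at some $\theta_k$. It follows that

$$
\frac{k\pi}{N-1}<\theta_k<\frac{k\pi}{N-2}\le\frac{(k+1)\pi}{N-1}.\tag{14}
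$$

So the $\theta_k$ are strictly increasing and $\mu N\ge c$. This proves 1).

The definition of $\chi$ gives $\sin(\theta-\chi)=E_1\sin\chi$. Hence $z_0^k=\eta_1^k=0$. Both vectors are multiplied by $\epsilon$ under $j\mapsto N-j$, so $z_N^k=\eta_{N-1}^k=0$. Furthermore, $Dz^k=h^2\omega_k\eta^k$ and $D\eta^k=h^2\omega_kz^k$. Thus $z^k$ satisfies the boundary conditions in (11), and $h^{-4}D^2z^k=\omega_k^2z^k$.

Let $X=\sum z_j^k\eta_j^l$ and $Y=\sum\eta_j^kz_j^l$, summed over $[1;N-1]$ or, equivalently, over $[2;N-2]$. Summation by parts for $z^k,z^l$ on the first range gives $\omega_lX=\omega_kY$. For $\eta^k,\eta^l$ on the second range it gives $\omega_kX=\omega_lY$. So $X=0$ if $k\ne l$. For $k=l$, dropping the index $k$ on the right,

$$
\rho_k:=X=\frac{N-1}2-\frac{\sin(2\chi-\theta)}{2\sin\theta}-\sin^2\chi\sum_{j=1}^{N-1}E_j^2,
\qquad
\frac{\sin(2\chi-\theta)}{\sin\theta}=\frac{1-E_1^2}{|E_1+e^{\mathrm i\theta}|^2}.\tag{15}
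$$

We have $|E_1+e^{\mathrm i\theta}|\ge1/2$, because $E_1<1/2$ for $\theta\ge\pi/2$. By 1), $\sin^2\chi\sum_jE_j^2\le C\theta$. Hence $\rho_k=N/2+O(1)$. So the $z^k$ and $\eta^k/\rho_k$ restrict to dual bases of $\mathbb R^{N-3}$, which proves 2).

By (13), the model has the modal form of Section III. Here $\varphi_k$ interpolates $z^k$, and

$$
\psi_k=\frac N{2\rho_k}\sum_{j=2}^{N-2}\eta_j^k\mathbf 1_{J_j}.
$$

The bounds on $\omega_k$ and $\varphi_k$ in (H1) follow from 1) and (14). For the last bound in (H1), we treat the two parts of $\eta^k$ separately. Lemma A.2, with all temporal frequencies zero, applies to the sine parts. For the boundary layers, the Cauchy–Schwarz inequality gives

$$
h\sum_j\Big|\sum_ka_kE_j^k\sin\chi_k\Big|^2\le Ch|a|^2\sum_k\theta_k\le C|a|^2 .
$$

By 1) and (14), both $z_j^k$ and $\eta_j^k$ equal $e_k(jh)+O(kh)$. As $e_k$ is $k$-Lipschitz and vanishes at both ends, $\|\varphi_k-e_k\|_\infty+\|\psi_k-e_k\|_\infty\le Ckh$.

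Next, $1-E_1\le\mu\coth(\mu N/2)\le C\theta$. For $kh\le1$, (15) then gives $2\chi_k-\theta_k=O(\theta_k^2)$. Therefore $(N-1)\theta_k=k\pi+O(k^2h^2)$, and

$$
\omega_k=k^2+\frac2\pi k^2h-\frac1{12}k^4h^2+O(k^3h^2+k^6h^4).
$$

This proves 3).

Finally, for $\theta\in[1/4,2]$ we have $\chi=\chi_\infty(\theta)+O(e^{-cN})$, where $\chi_\infty=\arg(e^{-\mu}+e^{\mathrm i\theta})$ is smooth and independent of $N$. Let $\vartheta$ be the inverse of $\theta\mapsto(N\theta-2\chi_\infty(\theta))/\pi$ on this interval. Then $\vartheta'=h+O(h^2)$ and $\vartheta''=O(h^3)$, and $\theta_k=\vartheta(k)+O(e^{-cN})$ for the indices occurring in 4). The function $(2-2\cos\vartheta)/h^2$ has first derivative at least $cN$ and second derivative $2\cos\vartheta+O(h)$. As $2\cos1>1$, this proves 4). ∎

## References

[1] M. Serry and G. Reissig, "Over-approximating reachable tubes of linear time-varying systems," *IEEE Trans. Automat. Control*, doi:10.1109/TAC.2021.3057504; arXiv:2102.04971.

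[2] H.-D. Tran, L. V. Nguyen, and T. T. Johnson, "Large-scale linear systems from order-reduction," in *Proc. ARCH*, 2016.

[3] M. Forets, D. Freire Caporale, and J. M. Pérez Zerpa, "Combining set propagation with finite element methods for time integration in transient solid mechanics problems," *Comput. Struct.*, vol. 259, 2022.

[4] Z. Han and B. H. Krogh, "Reachability analysis of hybrid control systems using reduced-order models," in *Proc. Amer. Control Conf.*, 2004.

[5] H.-D. Tran, W. Xiang, S. Bak, and T. T. Johnson, "Reachability analysis for one dimensional linear parabolic equations," in *Proc. ADHS*, 2018.

[6] M. A. Ouchdiri, M. Maghenem, S. Benjelloun, and A. Saoud, "Certified reachable sets for nonlinear reaction–diffusion systems," arXiv:2606.24500, 2026.

[7] P. Brenner, V. Thomée, and L. B. Wahlbin, *Besov Spaces and Applications to Difference Methods for Initial Value Problems*, Lecture Notes in Math. 434. Springer, 1975.

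[8] L. I. Ignat and E. Zuazua, "Convergence rates for dispersive approximation schemes to nonlinear Schrödinger equations," *J. Math. Pures Appl.*, vol. 98, 2012.

[9] V. Veliov, "Second-order discrete approximation to linear differential inclusions," *SIAM J. Numer. Anal.*, vol. 29, 1992.

[10] L. León and E. Zuazua, "Boundary controllability of the finite-difference space semi-discretizations of the beam equation," *ESAIM Control Optim. Calc. Var.*, vol. 8, 2002.

[11] W. B. Jurkat and J. W. Van Horne, "The proof of the central limit theorem for theta sums," *Duke Math. J.*, vol. 48, 1981.

[12] J. Marklof, "Limit theorems for theta sums," *Duke Math. J.*, vol. 97, 1999.

[13] F. Cellarosi and J. Marklof, "Quadratic Weyl sums, automorphic functions, and invariance principles," *Proc. London Math. Soc.*, vol. 113, 2016; arXiv:1501.07661.

[14] A. Zygmund, "On Fourier coefficients and transforms of functions of two variables," *Studia Math.*, vol. 50, 1974.

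[15] N. Burq and M. Zworski, "Rough controls for Schrödinger operators on 2-tori," arXiv:1712.08635, 2017.

[16] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton Univ. Press, 1993.
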